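# Scenario complexity of convergence for model predictive control in uncertain dynamic environments

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies robust MPC for linear systems whose constraints depend on an uncertain environment. The constraints are enforced for all predicted environment trajectories, while the cost is evaluated on only $M$ of them. We show that, in general, no causal choice of one nominal trajectory guarantees convergence to the origin. For every horizon $N\ge3$, there is a four-state problem with quadratic cost that requires $M\ge N-1$. For convex costs that are strictly convex in the input, and for fixed, sufficiently large dimensions, the number of scenarios required in the worst case is $\Theta(N^2)$ under affine environment feedback and $\Theta(N^{r+1})$ under polynomial feedback of fixed degree $r$. The lower bounds hold for every causal rule that selects and weights the scenarios.

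*Keywords:* Model Predictive Control, Time-Varying Constraints, Disturbance Feedback, Lower Bounds

## 1. Introduction

A controller that shares its workspace with people or other vehicles must remain safe whatever they do, and it must eventually finish its task. In model predictive control (MPC), safety is usually assigned to robust constraints and progress to the cost function. Because a worst-case cost is expensive to optimize, the cost is often evaluated on one forecast or on a few scenarios. This does not affect safety, but it may affect progress.

Uncertain time-varying constraints can be handled by planning one input sequence that is safe for every possible environment (Liu and Stursberg, 2019; Batkovic et al., 2023). Nair et al. (2022) instead optimize over feedback from the environment, in the manner of disturbance feedback MPC (Goulart et al., 2006). Buschermöhle et al. (2024) establish recursive feasibility for a scheme of this kind. They obtain convergence to the origin with the worst-case cost, and convergence to a region around it with the cost of a nominal environment trajectory. They suggest that a better choice of this trajectory, or a modified cost, might recover the stronger property.

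The literature on scenario-based MPC addresses related questions. Lucia et al. (2020) study stability under weighted scenario costs. Calafiore and Fagiano (2013) give probabilistic guarantees of reaching a terminal set, and Muñoz-Carpintero and Cannon (2019) prove almost sure convergence of stochastic MPC under distributional assumptions. Schildbach et al. (2014) and Zhang et al. (2015) bound the number of random scenarios needed to limit constraint violations. To our knowledge, no lower bound is available on the number of scenarios that the cost needs for convergence when the controller may select them freely.

In this work, we prove such bounds in the setting of Buschermöhle et al. (2024). First, fewer than $N-1$ scenarios can fail for a quadratic cost with LQR terminal ingredients. Hence no causal choice of the nominal trajectory works in general. Our main contribution is a problem of fixed dimension, with a quadratic cost and one polyhedral soft constraint, that requires $(\lfloor N/3\rfloor-1)^2$ scenarios. This order is optimal. The result extends to the polynomial policies of Bertsimas et al. (2011), for which the required number grows with the degree. Finally, we give an example in which nominal-cost MPC stays on the boundary of the state constraints for every $N\ge3$.

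Our constructions exploit a planner that postpones a difficult step because its scenarios make the step look easy later. This tendency is known from sampling-based game play (Ginsberg, 2001). The matching upper bound combines the Helly argument of Levin (1969) with the standard descent property of min-max MPC (Scokaert and Mayne, 1998).

### 1.1 Notation

We write $x(k)$ for a closed-loop value and $x_{i|k}$ for the prediction of $x(k+i)$ made at time $k$. The integers from $a$ to $b$ form the set $\mathbb Z_{[a,b]}$. The norm $\|\cdot\|$ is Euclidean, $[a]_+=\max\{a,0\}$, and $\operatorname{sgn}0=1$.

## 2. Preliminaries and setup

### 2.1 Problem formulation

The system and its environment are
$$x^+=Ax+Bu,\qquad o^+=To+Sv,$$
with $u\in\mathbb R^{m_x}$, $v\in\mathbb R^{m_o}$ and $(A,B)$ stabilizable. Both states are measured. The constraints are
$$u\in\mathcal U,\qquad Fx+Go\le g, \tag{1}$$
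where $\mathcal U$ is a polytope and the second condition confines $x$ to a fixed compact set.

At time $k$, the controller knows uniformly bounded polytopes $\mathcal O_{i|k}$ and $\mathcal V_{i|k}$. An environment trajectory is *admissible* if it always satisfies $o(k+i)\in\mathcal O_{i|k}$ and $v(k+i)\in\mathcal V_{i|k}$. The predicted trajectories $\mathbf o=(o_{0|k},\dots,o_{N|k})$ form the polytope $\mathbf O_k$ defined by $o_{0|k}=o(k)$ and
$$o_{i|k}\in\mathcal O_{i|k},\qquad o_{i|k}-To_{i-1|k}\in S\mathcal V_{i-1|k},\qquad i\in\mathbb Z_{[1,N]}.$$

### 2.2 Optimal control problem

A policy $\pi$ assigns inputs $u_{i|k}=\pi_i(o_{0|k},\dots,o_{i|k})$ for $i\in\mathbb Z_{[0,N-1]}$. Let $\mathcal P_r$ be the class of policies that are polynomials of degree at most $r\ge1$, and let $\mathcal P_\infty$ be the class of all policies. Affine environment feedback corresponds to $\mathcal P_1$.

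Fix one of these classes. Its feasible set $\Pi_k$ consists of the policies that, starting from $x_{0|k}=x(k)$, satisfy (1) at steps $0,\dots,N-1$ and $x_{N|k}\in\mathcal X_f$ for every $\mathbf o\in\mathbf O_k$. The cost of a policy along $\mathbf o$ is
$$J_k(\pi,\mathbf o)=\sum_{i=0}^{N-1}\ell(x_{i|k},u_{i|k})+V_f(x_{N|k}).$$
The min-max controller solves
$$J_k^*=\min_{\pi\in\Pi_k}\max_{\mathbf o\in\mathbf O_k}J_k(\pi,\mathbf o). \tag{2}$$
Given scenarios $\hat{\mathbf o}^1,\dots,\hat{\mathbf o}^M\in\mathbf O_k$ and nonnegative weights that sum to one, one may instead solve
$$\min_{\pi\in\Pi_k}\sum_{j=1}^M\lambda_jJ_k(\pi,\hat{\mathbf o}^j). \tag{3}$$
The nominal scheme of Buschermöhle et al. (2024) is the case $M=1$ over $\mathcal P_1$. Our lower bounds cover a larger family than (3).

**Definition 1.** An *$M$-scenario controller* selects, at each time $k$, scenarios $\hat{\mathbf o}^1,\dots,\hat{\mathbf o}^M\in\mathbf O_k$ and a policy $\pi^*\in\Pi_k$ such that no $\tilde\pi\in\Pi_k$ satisfies
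$$J_k(\tilde\pi,\hat{\mathbf o}^j)<J_k(\pi^*,\hat{\mathbf o}^j)\quad\text{for all }j. \tag{4}$$
It applies the first input of $\pi^*$. The selection may be any function of the problem data and the observations up to time $k$. The controller is *convergent* if $x(k)\to0$ for every feasible initial condition and every admissible environment trajectory.

This definition includes the minimization of any weighted average, or of the maximum, of the $M$ costs. It places no limit on the computation spent on selecting scenarios.

## 3. Main results

We first collect the assumptions. Assumptions 1–3 follow Buschermöhle et al. (2024), and Assumption 4 adds convexity.

**Assumption 1.** The predictions are nested: $\mathcal O_{i-1|k+1}\subseteq\mathcal O_{i|k}$ for $i\in\mathbb Z_{[1,N]}$, and $\mathcal V_{i-1|k+1}\subseteq\mathcal V_{i|k}$ for $i\in\mathbb Z_{[1,N-1]}$.

**Assumption 2.** The set $\mathcal X_f$ is a compact neighborhood of the origin, and some gain $\kappa$ satisfies $\kappa\mathcal X_f\subseteq\mathcal U$ and $(A+B\kappa)\mathcal X_f\subseteq\mathcal X_f$. Moreover, $Fx+Go\le g$ for all $x\in\mathcal X_f$, $o\in\mathcal O_{N|k}$ and $k\ge0$.

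**Assumption 3.** The costs are continuous, $V_f$ is positive definite, and $\ell(x,u)\ge\alpha_\ell(\|x\|)$ for some $\alpha_\ell\in\mathcal K_\infty$. On $\mathcal X_f$, we have $V_f((A+B\kappa)x)-V_f(x)\le-\ell(x,\kappa x)$.

**Assumption 4.** The set $\mathcal X_f$ and the functions $\ell$ and $V_f$ are convex, and $\ell(x,\cdot)$ is strictly convex for every $x$.

Buschermöhle et al. (2024) also require $\mathbf O_k$ to contain a ball of uniform radius. Since $o_{0|k}$ is fixed, we read this relative to the affine hull of $\mathbf O_k$. We do not use this condition. It holds along the environment trajectories constructed below, because only finitely many sets $\mathbf O_k$ occur on them.

The following auxiliary result is their shifting argument, which applies to every class $\mathcal P_r$. All lemmas are proved in the appendix.

**Lemma 1.** *(Shifted policy)* Let Assumptions 1–3 hold, and apply the first input of some $\pi\in\Pi_k$. Then there is $\tilde\pi\in\Pi_{k+1}$ with
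$$\sup_{\mathbf O_{k+1}}J_{k+1}(\tilde\pi,\cdot)\le\sup_{\mathbf O_k}J_k(\pi,\cdot)-\ell(x(k),u(k)).$$

Thus every initially feasible scenario controller remains feasible and satisfies (1). With enough scenarios, it can also be made convergent.

**Proposition 1.** *(A sufficient number of scenarios)* Let Assumptions 1–4 hold, let $r<\infty$, and put
$$D=m_x\sum_{i=0}^{N-1}\binom{im_o+r}{r}.$$
Over $\mathcal P_r$, whenever $\Pi_k\neq\emptyset$, there are $D+1$ scenarios and weights such that all minimizers of (2) and (3) have the same first input. They depend only on information available at time $k$, and the resulting controller is convergent.

**Proof.** The vector $(o_{0|k},\dots,o_{i|k})$ lies in an affine space of dimension at most $im_o$. After identifying policies that agree on $\mathbf O_k$, the set $\Pi_k$ is therefore a closed convex subset of a space of dimension at most $D$. It is compact because $\mathcal U$ is bounded.

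For $c<J_k^*$, the compact convex sets $\{\pi\in\Pi_k\mid J_k(\pi,\mathbf o)\le c\}$, $\mathbf o\in\mathbf O_k$, have no common point. By Helly's theorem, some $D+1$ of them have none. Hence the continuous function
$$(\hat{\mathbf o}^1,\dots,\hat{\mathbf o}^{D+1})\mapsto\min_{\pi\in\Pi_k}\max_jJ_k(\pi,\hat{\mathbf o}^j)$$
has supremum $J_k^*$ on the compact set $\mathbf O_k^{D+1}$. Choose scenarios that attain it. The convex minimax theorem then provides weights for which (3) has value $J_k^*$.

Any solution of (2) has weighted cost at most $J_k^*$, so it also solves (3). Since $\ell(x(k),\cdot)$ is strictly convex, all solutions of (3) share their first input. Lemma 1, applied to a solution of (2), gives
$$J_{k+1}^*\le J_k^*-\ell(x(k),u(k)). \tag{5}$$
The stage costs are thus summable, and $x(k)\to0$. $\square$

For fixed dimensions and degree, $D=O(N^{r+1})$. We now turn to lower bounds, beginning with quadratic costs. On a small set of scenarios, some future value of a signal can be predicted almost exactly from the earlier values.

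**Lemma 2.** *(Spurious prediction)* Let $\theta>2$ and $M\le N-2$. For any $M$ sequences $(w_1,\dots,w_{N-2})\in[-1,1]^{N-2}$, there are $t\in\mathbb Z_{[1,N-2]}$ and an affine function $f(w_1,\dots,w_{t-1})$ such that $|f|\le\theta^{N-1}$ on the whole cube and $|w_t-f|\le1/(\theta-1)$ on each of the $M$ sequences.

**Proposition 2.** *(Lower bound for quadratic costs)* For every $N\ge3$, there is an initially feasible problem satisfying Assumptions 1–4, with four states, a scalar environment input, constant prediction sets, a positive definite quadratic stage cost and the LQR terminal cost, for which the following holds. For every $M$-scenario controller with $M\le N-2$, over any class $\mathcal P_r$ with $1\le r\le\infty$, some admissible environment trajectory gives $\|x(k)\|\ge2$ for all $k$.

**Proof.** *Part I (Construction):* Let $x=(s,s^-,y,e)$, $u=(\sigma,\eta,p)$ and $o=(w,w^-)$, with
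$$x^+=(\sigma,\ s,\ \eta,\ y+p),\qquad o^+=(v,\ w). \tag{6}$$
The prediction sets are $\mathcal V_{i|k}=[-1,1]$ and $\mathcal O_{i|k}=[-1,1]^2$. Put
$$\rho=10^4N^3,\qquad\theta=1+\sqrt\rho,\qquad\varphi(s)=s+\frac{s-1}{N}.$$
We bound $|s|,|s^-|,|\sigma|$ by $7$ and $|y|,|e|,|\eta|,|p|$ by $\theta^N$. The environment enters through the two linear inequalities
$$s\ge\varphi(s^-)+7\big(|w^--e|-1\big). \tag{7}$$
The stage cost is
$$\ell(x,u)=\|x\|^2+\sigma^2+\eta^2+\rho p^2. \tag{8}$$
To reduce $s$, the controller must match $w$, either by the cheap advance guess $y$ or by the expensive correction $p$.

The matrix $A$ is nilpotent, and all constraints are strict at $x=0$, $u=0$, uniformly in $o$. The LQR gain, the LQR cost and a small sublevel set of that cost therefore satisfy Assumptions 2–4. Assumption 1 holds because the prediction sets are constant.

Let $x(0)=(2,0,0,0)$ and $o(0)=(1,0)$. The input $(0,0,1)$ followed by zeros is feasible. The environment chooses
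$$v(k)=-\operatorname{sgn}\eta(k), \tag{9}$$
so that $|w(k)-y(k)|\ge1$ at all times.

*Part II (The state cannot leave):* Suppose that $s(k)\ge2$ but the applied input has $\sigma<2$. Then (7) gives
$$2>\sigma\ge2+\frac1N-7|p|,$$
and so $|p|>1/(7N)$. Put $\tilde p=p-\operatorname{sgn}(p)/(7N)$.

Apply Lemma 2 to the values of $w_{1|k},\dots,w_{N-2|k}$ in the selected scenarios to obtain $t$ and $f$. Omitting the index $k$, define an affine policy $\tilde\pi$ by
$$\sigma_i=1+2(1+1/N)^i\quad(0\le i<t),\qquad\eta_{t-1}=f,\qquad p_0=\tilde p,\qquad p_t=w_t-f,$$
with all other input entries zero. Note that $\sigma_0=3$ and $\sigma_i=\varphi(\sigma_{i-1})$ for $1\le i<t$. Since $(1+1/N)^N<3$, these values and $\varphi(\sigma_{t-1})$ are all below $7$.

We check (7) for every $\mathbf o\in\mathbf O_k$.

- At step $1$, compared with the applied input, the left side has increased by more than $1$ and the right side by at most $1/N$.
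- At steps $2,\dots,t$, we have $e=0$ and $s=\varphi(s^-)$.
- At step $t+1$, we have $e=w^-$, $s=0$ and $\varphi(s^-)<7$.
- From step $t+2\le N$ onward, the state is zero.

Constraint (7) at step $1$ also gives $|e_1|\le3$. Together with Lemma 2, this shows that the bounds on $x$ and $u$ hold. Hence $\tilde\pi\in\Pi_k$.

On each selected scenario, $|f|\le2$ and $\rho p_t^2\le1$. Every stage after the first then costs at most $3\cdot49+2\cdot4+9+1=165$, and
$$J_k(\tilde\pi,\hat{\mathbf o}^j)\le\|x(k)\|^2+\rho\tilde p^2+165N.$$
On the other hand, $J_k(\pi^*,\hat{\mathbf o}^j)\ge\|x(k)\|^2+\rho p^2$, and
$$\rho(p^2-\tilde p^2)>\frac{\rho}{49N^2}>165N.$$
Thus (4) holds, which contradicts Definition 1. By induction, $s(k)\ge2$ for all $k$. $\square$

This proof relies on linear dependence among the scenarios, which $O(N)$ scenarios can remove. To reach the order in Proposition 1, we use an environment that emits a pattern of pulses. The constraints force the controller to risk a penalty on at least one pattern. It plans to place this risk on a pattern that none of its scenarios resembles, but the actual environment always finds a penalized pattern.

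Fix integers $r\ge1$, $L\ge2$ and $N\ge K+3$, where $K=(r+2)L$. Divide time into periods of length $(r+1)L+1$. Each period consists of a setup step followed by $r+1$ windows of $L$ slots. The environment emits a signal $w$ that is zero at the setup step. Its value $w_{n,i}$ in slot $i$ of window $n$ satisfies
$$w_{n,i}\ge0,\qquad\sum_{i=1}^Lw_{n,i}=1. \tag{10}$$
Within each period, the environment accumulates
$$\alpha_n=\sum_{i=1}^Li\,w_{n,i}\quad(n\le r),\qquad\beta=\sum_{n=1}^r\sum_{i=1}^Li^2w_{n,i}.$$

The system is the delay line $x(k)=(u(k-1),u(k-2))$ with input
$$u=(s,e,q_1,\dots,q_{r+1},\xi_1,\dots,\xi_r,\zeta),\qquad m_x=2r+4.$$
The box $\mathcal U$ bounds $|s|,|e|,|q_n|$ by $1$ and $|\xi_n|,|\zeta|$ by $Z=rL^2+2$. We require $x\in\mathcal U\times\mathcal U$. Define
$$\tau_n=\frac1{4(2L)^n},\qquad\delta=\frac{\tau_{r+1}}2,\qquad\varepsilon=\frac{\delta}{N^3},\qquad\rho=\frac{3Nm_xZ^2}{\delta\varepsilon}.$$
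Write $a\succeq b$ for $a\ge b-\varepsilon$, and mark entries of the previous input by a superscript minus. The remaining constraints are as follows.

| | When imposed | Constraints |
|---|---|---|
| (C1) | outside window $r+1$ | $s\succeq s^-$ |
| (C2) | window $r+1$ | $s\succeq s^--w$ |
| (C3) | setup step | $q_1\succeq s/2$ |
| (C4) | window $n\le r+1$ | $q_n\succeq q_n^--e^-$, and $0\succeq q_n$ in the last slot |
| (C5) | window $n\le r$ | $q_{n+1}\succeq q_{n+1}^-$ and $q_{n+1}\succeq e^-+w-1$ |
| (C6) | window $r+1$ | $\xi_n\succeq\alpha_n-L(1-s^-)$ for all $n\le r$ |
| (C7) | window $r+1$ | $\zeta\succeq e^-+w-1-\beta-\delta s$ |

The costs are
$$\ell(x,u)=\|x\|^2+\|u\|^2+\rho[h(u)]_+,\qquad V_f(x)=\|x\|^2+\|Ax\|^2,$$
where
$$h(u)=\zeta+\sum_{n=1}^r\phi(\xi_n),\qquad\phi(\xi)=\max_{i\in\mathbb Z_{[0,L]}}(2i\xi-i^2).$$
The last term of $\ell$ penalizes violations of the polyhedral soft constraint $h(u)\le0$. We have $\phi(\xi)\le\xi^2$, with equality for $\xi\in\mathbb Z_{[0,L]}$.

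**Lemma 3.** *(A period without predicted penalty)* Fix fewer than $L^{r+1}$ arrays $(w_{n,i})$ satisfying (10). There is a causal input plan for one period, polynomial of degree at most $r$ in the emitted signal, with the following properties.

1. For every array satisfying (10) and every preceding input in $\mathcal U$, the plan followed by zero inputs lies in $\mathcal U$ and satisfies (C1)–(C7).
2. On each of the fixed arrays, $h(u)\le0$ at every step.

**Proposition 3.** *(Lower bound for convex costs)* Let $r\ge1$, $L\ge2$ and $N\ge(r+2)L+3$. The construction above yields an initially feasible problem satisfying Assumptions 1–4, with $4r+8$ states and periodic prediction sets. Its other dimensions and its number of constraints are $O(r)$, independently of $L$ and $N$. For every $M$-scenario controller with $M<L^{r+1}$, over any class $\mathcal P_{r'}$ with $r\le r'\le\infty$, some admissible environment trajectory gives $\|x(k)\|\ge1/2$ for all $k$.

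**Proof.** *Part I (Standard form):* Let $\omega(k)$ collect $w(k)$, its running sum in the current window, the running values of $\alpha_n$ and $\beta$, and one switch for each inequality in (C1)–(C7). Set $o(k)=(\omega(k),\omega(k-1))$ and $v(k)=\omega(k+1)$, with $v$ in a fixed, sufficiently large box.

Define a periodic polytope $\mathcal O(k)$ by the following linear conditions.

- The running sums obey their recursions and resets, and $w=0$ at setup steps.
- The signal $w$ and its running sum lie in $[0,1]$, and that sum equals $1$ in the last slot of each window.
- The accumulated values satisfy $0\le\alpha_n\le L$ and $0\le\beta\le rL^2$.
- Each switch is zero when its inequality is imposed. Otherwise it equals a constant so large that adding it to the left side makes the inequality redundant.

Take $\mathcal O_{i|k}=\mathcal O(k+i)$. Assumption 1 holds, and the admissible signals are exactly those described by (10). With the switches added, (C1)–(C7) at time $k$ become fixed linear inequalities in $x(k+1)$ and $o(k+1)$, as required in (1).

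At $x=0$, these inequalities hold with slack at least $\varepsilon$ on every $\mathcal O(k)$. Also, $A^2=0$ and $h(0)=0$. Assumptions 2–4 therefore hold with $\kappa=0$ and a small cube $\mathcal X_f$.

Let $k=0$ be a setup step. Let $u(-2)=0$, and let $u(-1)$ have $s=1$ and all other entries zero. This initial state satisfies (1) for any $o(0)\in\mathcal O(0)$, and Lemma 3 provides a feasible policy.

*Part II (The environment):* In window $n$, the environment emits the pulse $w=1$ in the first slot with $e^-\ge\tau_n$. If it reaches the last slot without having done so, it emits the pulse there. This trajectory is admissible, so the closed loop satisfies all constraints by Lemma 1. We call the pulse in window $r+1$ the *final pulse*.

We claim that $s\ge1-\varepsilon$ at every final pulse. Assume that this holds at the preceding final pulse, or at time $-1$ for the first period. The next final pulse comes at most $K$ steps later. At all steps before it, (C1) and (C2) give
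$$s\ge1-K\varepsilon\ge1/2. \tag{11}$$
It therefore suffices to prove the claim.

We first show that $e^-\ge\tau_n$ at the pulse of every window $n$. Suppose that $q_n\ge\tau_{n-1}-L\varepsilon$ just before window $n$. For $n=1$, this follows from (C3) and (11). Summing (C4) over the window gives
$$\sum_{\text{window }n}e^-\ge\tau_{n-1}-(2L+1)\varepsilon\ge\frac{\tau_{n-1}}2=L\tau_n.$$
Hence some slot has $e^-\ge\tau_n$, and the pulse occurs in the first such slot. If $n\le r$, then (C5) gives $q_{n+1}\ge\tau_n-L\varepsilon$ at the end of the window, which continues the induction over $n$.

Now let $k$ be the time of the final pulse, and let $u$ be the applied input. At this time, $w=1$ and $e^-\ge2\delta$. Each $\alpha_n$ is an integer in $[1,L]$, and $\beta=\sum_n\alpha_n^2$. By (C6) and (11),
$$\phi(\xi_n)\ge2\alpha_n\xi_n-\alpha_n^2\ge\alpha_n^2-2L(LK+1)\varepsilon.$$
Since $rL\le N$ and $LK+1\le N^2/3$, adding (C7) yields
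$$h(u)\ge2\delta-\delta s-\big(2rL(LK+1)+1\big)\varepsilon\ge\delta(1-s). \tag{12}$$

*Part III (Postponing is better on every scenario):* Suppose that the applied input has $s<1-\varepsilon$. We construct $\tilde\pi\in\mathcal P_r$ in three steps.

(I) Obtain its first input $\tilde u$ from $u$ by setting
$$\tilde s=1,\qquad\tilde e=1,\qquad\tilde\zeta=\zeta-\delta(1-s).$$
The current value of $e$ does not enter the constraints at this step. Raising $s$ preserves (C2), and both sides of (C7) decrease by the same amount. Moreover, $\zeta\ge\tilde\zeta\ge\delta-\beta-\varepsilon\ge-Z$. Thus $\tilde u$ satisfies all constraints. By (12),
$$\rho[h(u)]_+-\rho[h(\tilde u)]_+=\rho\delta(1-s)>3Nm_xZ^2. \tag{13}$$

(II) In any remaining slots of the window, $w=0$ on all of $\mathbf O_k$. Use $s=1$, $e=0$, $q_n=0$, $\xi_n=\alpha_n$ and $\zeta=-\beta$. In the first such slot, (C4) holds because $\tilde e=1$. The other constraints follow by substitution, and $h=0$.

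(III) The next period ends within $K$ prediction steps, so each selected scenario specifies its entire array $(w_{n,i})$. Use the plan of Lemma 3 for these $M$ arrays, followed by zeros.

Because $N\ge K+3$, the terminal state is zero, and so $\tilde\pi\in\Pi_k$. On each selected scenario, no penalty arises after the first step, and the quadratic terms total at most $3Nm_xZ^2$. From (13),
$$J_k(\tilde\pi,\hat{\mathbf o}^j)<\rho[h(u)]_+\le J_k(\pi^*,\hat{\mathbf o}^j)\quad\text{for all }j.$$
This contradicts Definition 1 and proves the claim. $\square$

**Corollary 1.** *(Scenario complexity)* Fix a finite $r\ge1$. Consider the problems with horizon $N$ that satisfy Assumptions 1–4 and whose dimensions are bounded by a constant at least as large as those in Proposition 3. The least $M$ for which each of them admits a convergent $M$-scenario controller over $\mathcal P_r$ is $\Theta(N^{r+1})$. For affine feedback and $N\ge9$, it is at least $(\lfloor N/3\rfloor-1)^2$.

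**Proof.** Combine Proposition 1 with Proposition 3 for $L=\lfloor(N-3)/(r+2)\rfloor$. $\square$

In the worst case, the cost therefore needs as many scenarios as the policy has parameters, up to a constant factor. Enlarging the policy class can only enlarge the feasible set, but it also gives the optimizer more freedom to fit the selected scenarios. For $\mathcal P_\infty$ and $N\ge12$, choosing $L=3$ and $r=\lfloor N/3\rfloor-3$ in Proposition 3 shows that $3^{\lfloor N/3\rfloor-2}$ scenarios can be necessary, now with dimensions $O(N)$.

**Remark 1.** *(Randomization)* The environments above choose $v(k)$ from the inputs applied up to time $k$. Against a deterministic controller, this produces one fixed admissible trajectory. The proofs also apply to every realization of a randomized controller, provided that the environment may react to its inputs.

**Remark 2.** *(Scope)* The constraint data and weights in Propositions 2 and 3 depend on $N$. For fixed $r$, their magnitudes in Proposition 3 are polynomial in $N$, whereas Proposition 2 uses the large bound $\theta^N$. The lower bounds concern Definition 1 with the given stage cost. They do not cover schemes that shrink the horizon, add a descent constraint, or minimize an upper bound on the worst-case cost. Proposition 1 is an existence result and does not provide an efficient way to select scenarios.

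## 4. Analytical example

For the nominal scheme, one problem with fixed data fails at every horizon $N\ge3$. Take the dynamics (6), their prediction sets, and the cost (8) with $\rho=1000$. Impose
$$\|x\|_\infty\le2,\qquad\|u\|_\infty\le2,\qquad5|w^--e|\le6+s-2s^-.$$
These constraints are strict at the origin, so LQR terminal ingredients again satisfy the assumptions. Let $x(0)=(2,0,0,0)$ and $o(0)=(1,0)$.

The input $(0,0,0.6)$ followed by zeros is feasible and reaches the origin in two steps at cost $368.36$. By (5), the min-max controller converges with a total cost of at most this value.

Now use any causal nominal prediction, and let the environment follow (9). Suppose that $s(k)=2$. The applied input satisfies $5|w-y-p|\le2+\sigma\le4$, so $|p|\ge0.2$. Let $\hat w$ be the nominal value of $w_{1|k}$, and consider the policy
$$u_{0|k}=(3,\ \hat w,\ p-0.2\operatorname{sgn}p),\qquad u_{1|k}=(0,\ 0,\ w_{1|k}-\hat w),$$
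followed by zeros. It satisfies every constraint except the upper bound on the common value $\sigma_{0|k}=s_{1|k}=s^-_{2|k}=3$. Its nominal cost is at most
$$\|x(k)\|^2+1000(|p|-0.2)^2+38<\|x(k)\|^2+1000p^2,$$
which is below the optimal cost.

If the applied input had $\sigma<2$, a small step from the optimal policy toward this policy would be feasible and, by convexity, strictly better. Hence $s(k)=2$ for all $k$, and every step costs at least $40$. The state remains on the boundary of its constraint box. In particular, any maximum-norm ball around the origin to which the state converges must contain the entire state constraint set.

## 5. Conclusion

We showed that the convergence guarantee of min-max MPC with environment feedback cannot in general be recovered by choosing the nominal environment trajectory. For convex costs that are strictly convex in the input and fixed, sufficiently large dimensions, affine feedback requires $\Theta(N^2)$ scenarios in the worst case, and feedback of fixed degree $r$ requires $\Theta(N^{r+1})$. For purely quadratic costs and affine feedback, our bounds are $N-1$ and $O(N^2)$, and the exact order remains open.

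## Appendix A. Proof of Lemma 1

For $\mathbf o'=(o'_0,\dots,o'_N)\in\mathbf O_{k+1}$, admissibility and Assumption 1 give
$$\mathbf o=(o(k),o'_0,\dots,o'_{N-1})\in\mathbf O_k.$$
Define $\tilde\pi_i(o'_0,\dots,o'_i)=\pi_{i+1}(o(k),o'_0,\dots,o'_i)$ for $i\le N-2$, and use $\kappa x_{N-1|k+1}$ as the last input. This policy is causal. It belongs to the same class as $\pi$, because its last input is affine in the earlier inputs.

Its first $N-1$ steps inherit feasibility from $\pi$. Since $x_{N-1|k+1}\in\mathcal X_f$ and $o'_{N-1}\in\mathcal O_{N|k}$, Assumption 2 covers the last step and the terminal constraint. Assumption 3 gives
$$J_{k+1}(\tilde\pi,\mathbf o')\le J_k(\pi,\mathbf o)-\ell(x(k),u(k)).$$
Taking suprema completes the proof. $\square$

## Appendix B. Proof of Lemma 2

Since $M<N-1$, there is a nonzero vector $(c_0,\dots,c_{N-2})$ such that
$$c_0+\sum_{i=1}^{N-2}c_iw_i=0$$
on all $M$ sequences. Choose $t$ to maximize $|c_i|\theta^i$, and rescale so that $c_t=1$. Then $|c_i|\le\theta^{t-i}$ for all $i$, and
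$$\Big|\sum_{i>t}c_iw_i\Big|\le\frac1{\theta-1}<1.$$
This excludes $t=0$. The function $f=-c_0-\sum_{i=1}^{t-1}c_iw_i$ has the required error on the $M$ sequences. On the whole cube, $|f|\le\sum_{i=1}^t\theta^i\le\theta^{t+1}\le\theta^{N-1}$. $\square$

## Appendix C. Proof of Lemma 3

Say that an array *covers* $(i_1,\dots,i_{r+1})\in\mathbb Z_{[1,L]}^{r+1}$ if $w_{n,i_n}>1/2$ for every $n$. By (10), an array covers at most one tuple. Choose a tuple that none of the fixed arrays covers.

Let $t_0$ be the setup step, and let $t_n$ be the time of slot $i_n$ in window $n$. Put $\gamma_0=1/2$ and $\gamma_n=\gamma_{n-1}w_{n,i_n}$ for $n\le r$. The quantity $\gamma_n$ has degree $n$ and is known at time $t_n$. Define the plan as follows.

- Set $s=1$ before window $r+1$. In slot $i$ of that window, set $s=1-\sum_{j\le i}w_{r+1,j}$.
- For each $n\le r+1$, set $e=\gamma_{n-1}$ at time $t_n-1$. At all other times, set $e=0$.
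- Set $q_n=\gamma_{n-1}$ at times $t_{n-1},\dots,t_n-1$, and $q_n=0$ otherwise.
- In window $r+1$, set $\xi_n=\alpha_n$ and $\zeta=e^-+w-1-\beta$. Elsewhere, set these entries to zero.

The plan is causal, has degree at most $r$, and lies in $\mathcal U$.

Constraints (C1)–(C3) hold by construction. In window $n$, the value $e^-$ can be nonzero only at $t_n$, where $q_n$ drops by exactly that amount to zero. This gives (C4). For $n\le r$, the entry $q_{n+1}$ is nonnegative and nondecreasing during window $n$, and at $t_n$,
$$q_{n+1}=\gamma_{n-1}w\ge\gamma_{n-1}+w-1.$$
This gives (C5). Constraints (C6) and (C7) follow from $s^-\le1$ and $s\ge0$. The period ends with $s=0$, so zero inputs satisfy all later constraints. This proves the first property.

Outside window $r+1$, we have $h=0$. Within it, $\phi(\xi)\le\xi^2$ gives
$$h\le e^--(1-w)-\sum_{n=1}^r\nu_n,$$
where
$$\nu_n=\sum_ii^2w_{n,i}-\alpha_n^2=\sum_{i<j}w_{n,i}w_{n,j}(i-j)^2\ge w_{n,i_n}(1-w_{n,i_n}).$$
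Thus $h\le0$ except possibly at time $t_{r+1}$, where
$$e^-=\gamma_r\le\tfrac12\min_{n\le r}w_{n,i_n}.$$
On each fixed array, some $n\le r+1$ has $w_{n,i_n}\le1/2$. If $n=r+1$, then $1-w\ge1/2\ge\gamma_r$. If $n\le r$, then $\nu_n\ge w_{n,i_n}/2\ge\gamma_r$. In both cases $h\le0$, which proves the second property. $\square$
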